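# Sharp Regret Bounds and a Law of the Iterated Logarithm for Rotting Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Rotting Bandits problem, the expected reward of an arm is an unknown non-increasing function of the number of times it has been pulled. With $K$ arms, horizon $T$ and $\sigma^2$-sub-Gaussian noise, the best published bounds on the expected regret have order $\sigma\sqrt{KT\ln T}$. We determine the regret, including its leading constant, in two stronger senses. At a fixed horizon, an anytime policy keeps the average of the worst $\delta$-fraction of regrets below $\sigma\sqrt{2(K-1)T\ln(1/\delta)}+30\sigma\sqrt{KT}+KL$, where $L$ bounds the means. The first term is exact for every $K$. Along a single trajectory, the optimal growth of the regret is exactly $\sigma\sqrt{2(K-1)T\ln\ln T}$, whereas stationary bandits allow logarithmic growth. Both constants are unchanged when the noise has only a finite variance.

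## 1 Introduction

A decision maker facing a Multi-Armed Bandit (MAB) learns about an action only by taking it, and so pays for information with reward. The classical theory measures this price when the reward distributions are fixed. Levine, Crammer and Mannor (2017) introduced *Rotting Bandits*, where an arm wears out with use. Their main theorem bounds the expected regret of a sliding-window algorithm by $\tilde O(K^{1/3}T^{2/3})$. Seznec et al. (2019, 2020) improved this to $O(\sqrt{KT\ln T})$, which is within a logarithmic factor of the stationary rate.

These bounds concern an average over runs with light-tailed rewards. Two situations call for more.

- An advertising campaign is run only once. Its owner needs to know how bad an unlucky run can be, and how the regret grows along that run.
- Revenue may be dominated by rare large purchases, so a variance bound may be all that is available.

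Our contributions are as follows.

- An anytime algorithm for Rotting Bandits whose regret tail has the optimal leading constant for every $K$ (Theorem 3.1).
- A law of the iterated logarithm for the regret, with matching upper and lower bounds (Theorem 3.3). It separates rotting bandits from stationary ones.
- The same constants under a variance bound alone (Theorem 4.1).

Section 2 sets up the model. Sections 3 and 4 treat the sub-Gaussian and finite-variance cases. Section 5 covers earlier work, and Section 6 states what remains open. Proofs are in the appendices.

## 2 Model and Preliminaries

There are $K\ge2$ arms. The $n$-th pull of arm $i$ returns $r_i(n)=\mu_i(n)+\epsilon_i(n)$, where the variables $\epsilon_i(n)$ are independent and centered. Let $N_i(t)$ be the number of pulls of arm $i$ before round $t$. For a horizon $T$, write $N_i=N_i(T+1)$.

**Assumption 2.1 (Rotting).** Each $\mu_i(\cdot)$ is non-increasing, with values in $[0,L]$.

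### 2.1 Optimal Policy

Greedy selection on the true means is optimal (Heidari et al., 2016; Levine et al., 2017, Lemma 2.1), since it collects the $T$ largest means. Let $N_i^*$ be its pull counts, with ties broken deterministically, and let $\lambda^*$ be the last mean it collects. The regret of a trajectory is

$$R_T=\sum_i\sum_{n\le N_i^*}\mu_i(n)-\sum_i\sum_{n\le N_i}\mu_i(n).$$

Subtracting $\lambda^*$ from every mean gives

$$R_T=\sum_i\Big[\sum_{n\le N_i}(\lambda^*-\mu_i(n))_++\sum_{n>N_i}(\mu_i(n)-\lambda^*)_+\Big].\tag{1}$$

For $\delta\in(0,1]$, define

$$\mathcal R_\delta(T)=\inf_{x\in\mathbb R}\big\{x+\delta^{-1}\mathbb E(R_T-x)_+\big\}.$$

This is the conditional value at risk, that is, the average of the worst $\delta$-fraction of regrets. The expected regret studied by Levine et al. is $\mathcal R_1(T)$. For every $\delta$ we have $\mathbb ER_T\le\mathcal R_\delta(T)$ and $\mathbb P(R_T>\mathcal R_\delta(T))\le\delta$.

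## 3 Sub-Gaussian Case

In this section $\mathbb Ee^{\eta\epsilon_i(n)}\le e^{\eta^2\sigma^2/2}$ for all real $\eta$.

At round $t$, a *window* of arm $i$ is a set of pull numbers $W=\{n-w+1,\dots,n\}$, where $n=N_i(t)$ and $1\le w\le n$. Like RAW-UCB (Seznec et al., 2020), our Inflated Window UCB (**IW-UCB**) takes the smallest upper confidence bound over all windows. It differs in two ways. The confidence radius is inflated by $c_K=\sqrt{K/(K-1)}$, which yields the exact constant. The multiplicity of windows is paid for by terms proportional to $1/w$, which leave that constant intact.

> **Algorithm 1: IW-UCB**
>
> **Input:** $K$, $\sigma$, radii $(\rho_t)$, and an estimator $\hat\mu$ with a scale $s\ge1$.
>
> For $t=1,2,\dots$:
>
> **Index:** set $U_i(t)=\infty$ if $N_i(t)=0$, and otherwise
> $$U_i(t)=\min_{1\le w\le N_i(t)}\Big\{\hat\mu_i(t,w)+s\sigma\Big(\frac{c_K\rho_t}{\sqrt w}+\frac{4\sqrt{t/K}}{w}\Big)\Big\}.$$
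> **Pull:** an arm with the largest index.

Here we take $s=1$ and

$$\hat\mu_i(t,w)=\frac1w\Big(\sum_{k\in W}r_i(k)+\sigma\sqrt{2n}+\sigma\sqrt{t/K}\Big).\tag{2}$$

The algorithm then uses neither $T$ nor $L$.

**Fixed Horizon**

**Theorem 3.1.** *Under Assumption 2.1, let $\delta\in(0,1]$ and $\rho_t\equiv\sqrt{2\ln(1/\delta)}+1$. For every $T$, IW-UCB satisfies*

$$\mathcal R_\delta(T)\le\sigma\sqrt{2(K-1)T\ln(1/\delta)}+30\sigma\sqrt{KT}+(K-1)L.$$

**Proof:** See Appendix C.1.

The case $\delta=1$ is a logarithm-free bound on the expected regret. The next proposition shows that the first term cannot be reduced. It is also the building block for the lower bound in Theorem 3.3.

**Proposition 3.2.** *Let $\rho_0=\sqrt{2\ln(1/\delta)}>4$ and $r=(\rho_0-4)\sigma\sqrt{(K-1)T}$. There is a family of at most $K(\rho_0+2)$ stationary Gaussian instances, with means in $[0,4r/T]$, such that every policy has $\mathbb P(R_T\ge r)>\delta$ on one of them.*

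**Proof:** See Appendix C.2.

Thus, whenever $T\ge32K\sigma^2L^{-2}\ln(1/\delta)$,

$$-4\sigma\sqrt{KT}\le\inf_{\text{policies}}\ \sup_{\text{instances}}\mathcal R_\delta(T)-\sigma\sqrt{2(K-1)T\ln(1/\delta)}\le30\sigma\sqrt{KT}+KL.$$

The same bounds hold for the $(1-\delta)$-quantile of $R_T$.

**All Horizons**

On a fixed stationary instance, the gaps are eventually learned. A rotting instance can present a new learning problem at every time scale, and the agent is unlucky at infinitely many of them.

**Theorem 3.3.**

*(i) Let $\rho_t=\sqrt{2\ln\ln(8t)}$. On every instance satisfying Assumption 2.1, IW-UCB almost surely satisfies*

$$R_T\le\sigma\sqrt{2(K-1)T\ln\ln T}+O(\sqrt T)\qquad(T\to\infty).$$

*(ii) For every policy, there is a Gaussian instance satisfying Assumption 2.1 on which, almost surely,*

$$\limsup_{T\to\infty}\frac{R_T}{\sigma\sqrt{2(K-1)T\ln\ln T}}\ge1.$$

**Proof:** See Appendices C.1 and C.3.

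## 4 Finite-Variance Case

We now assume only that $\mathbb E\epsilon_i(n)^2\le\sigma^2$, and that $L$ is known. The noise distribution may change from pull to pull. We keep Algorithm 1 and replace its estimator, which we describe in units where $\sigma=1$.

Fix $\kappa\in(0,1/20]$ and set

$$s=\frac{(1+\kappa)^3}{1-\kappa},\qquad\bar\eta=\frac{\kappa^2}{64L},\qquad D_t=\sqrt{t/K}+\frac1{\bar\eta},\qquad\alpha_t^2=\rho_t^2+2\ln(Kt^2).$$

Let $\mathcal P_t$ be the set of pairs $(\eta,\theta)$ of integer powers of $1+\kappa$ in $[1/D_t,2\bar\eta]$ with $\kappa/2\le\eta/\theta\le2/\kappa$. For each pair, define

$$p=\frac{2\eta+\theta}{6},\qquad Q_-(x)=1-\eta x+\eta px^2,\qquad\psi_{\eta,\theta}(x)=\ln Q_-\big(\min\{x,\tfrac1{2p}\}\big)-\eta p.$$

The function $\psi_{\eta,\theta}$ is non-increasing. Large values of $\psi_{\eta,\theta}(r-v)$ are evidence that the mean of $r$ is below $v$. Call $(v,\alpha)\in[0,L]\times[0,\alpha_t]$ *plausible* for a window $W$ if

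$$\sum_{k\in W}\psi_{\eta,\theta}(r_i(k)-v)\le\frac{\alpha^2}{2}+\frac\eta\kappa(\sqrt n+D_t)\quad\text{for all }(\eta,\theta)\in\mathcal P_t.\tag{3}$$

The estimator is

$$\hat\mu_i(t,w)=\sup\big(\{0\}\cup\{v-s\alpha/\sqrt w:(v,\alpha)\text{ is plausible}\}\big).\tag{4}$$

**Theorem 4.1.** *Under Assumption 2.1 and the variance bound, run IW-UCB with the estimator (4).*

*(i) With the radii of Theorem 3.1, for every $T$ and a universal constant $C$,*

$$\mathcal R_\delta(T)\le(1+8\kappa)\sigma\sqrt{2(K-1)T\ln(1/\delta)}+\frac C\kappa\sigma\sqrt{KT}+\frac C{\kappa^3}KL\ln\frac{KT}\delta.$$

*(ii) With the radii of Theorem 3.3, almost surely,*

$$\limsup_{T\to\infty}\frac{R_T}{\sigma\sqrt{2(K-1)T\ln\ln T}}\le1+8\kappa.$$

**Proof:** See Appendix D.

Gaussian noise belongs to this class, so the lower bounds of Section 3 apply. Since $\kappa$ is arbitrary, the infimum of the achievable constants in (ii) is $1$. Likewise, for fixed $L/\sigma$, the minimax value of $\mathcal R_\delta(T)$ is $(1+o(1))\sigma\sqrt{2(K-1)T\ln(1/\delta)}$ whenever $\delta\to0$ and $K(\ln(1/\delta)+\ln^2T)=o(T)$.

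## 5 Related Work

**Rotting MAB.** Heidari et al. (2016) solved the noiseless problem, and Levine et al. (2017) introduced the noisy one. FEWA (Seznec et al., 2019) and RAW-UCB (Seznec et al., 2020) have expected regret $O(\sigma(\sqrt{KT}+K)\sqrt{\ln T}+KL)$ under sub-Gaussian noise. These are the closest results to ours. We take from them the minimum over windows and the analysis of each overpulled arm at its last pull. Their $L$ bounds the decay per pull, while ours bounds the range, as in Levine et al.

**Stochastic MAB.** MOSS (Audibert and Bubeck, 2009) removes the logarithm in the stationary problem by calibrating exploration at the scale $T/K$. Bonuses proportional to $\sqrt{t/K}/w$ come from the work of Simchi-Levi, Zheng and Zhu (2022, 2023) on regret tails. Lower bounds of order $\sqrt{KT\ln(1/\delta)}$ appear in Lattimore and Szepesvári (2020, Chapter 17) and, for the conditional value at risk, in Bongole et al. (2026). Proposition 3.2 uses the same change-of-measure principle with the constant tracked. Cowan and Katehakis (2020) show that almost-sure regret can grow arbitrarily slowly on stationary instances. Theorem 3.3 rules this out under rotting.

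**Robust Estimation.** Bubeck, Cesa-Bianchi and Lugosi (2013) used robust estimators in stationary bandits. Our $\psi_{\eta,\theta}$ is an asymmetric version of the influence function of Catoni (2012), whose sequential use is studied by Wang and Ramdas (2023). A limiting case of (11) below is an inequality of Delyon (2009). Combining confidence statements across levels into one estimator follows Devroye et al. (2016).

**Scan Statistics.** Lemma A.1 is a maximal inequality for the CUSUM statistic of Page (1954). Scale-dependent penalties for scanning windows appear in Dümbgen and Spokoiny (2001).

## 6 Discussion

Whether rotting makes a bandit harder depends on the criterion. At a fixed horizon and high confidence it does not, even in the leading constant. Along one trajectory it does, and the optimal growth is $\sigma\sqrt{2(K-1)T\ln\ln T}$. Neither conclusion needs more than a bounded variance.

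Two questions remain open here: (i) the leading constant of the expected regret, for which we obtain only the order, and (ii) the corresponding constants when the noise has only a moment of order less than two.

## References

- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- R. Bongole, A. Zamani, T. Oechtering, M. Skoglund. Lower bounds for Bayesian CVaR in interactive problems with local differential privacy. arXiv:2610.28153, 2026.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory, 2013.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. Ann. IHP, 2012.
- W. Cowan, M. Katehakis. Exploration–exploitation policies with almost sure, arbitrarily slow growing asymptotic regret. Probab. Eng. Inf. Sci., 2020.
- B. Delyon. Exponential inequalities for sums of weakly dependent variables. Electron. J. Probab., 2009.
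- L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. Ann. Statist., 2016.
- L. Dümbgen, V. Spokoiny. Multiscale testing of qualitative hypotheses. Ann. Statist., 2001.
- H. Heidari, M. Kearns, A. Roth. Tight policy regret bounds for improving and decaying bandits. IJCAI, 2016.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. Ann. Statist., 2000.
- N. Levine, K. Crammer, S. Mannor. Rotting bandits. NIPS, 2017.
- E. Page. Continuous inspection schemes. Biometrika, 1954.
- J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, M. Valko. Rotting bandits are no harder than stochastic ones. AISTATS, 2019.
- J. Seznec, P. Ménard, A. Lazaric, M. Valko. A single algorithm for both restless and rested rotting bandits. AISTATS, 2020.
- D. Simchi-Levi, Z. Zheng, F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. NeurIPS, 2022.
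- D. Simchi-Levi, Z. Zheng, F. Zhu. Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.
- H. Wang, A. Ramdas. Catoni-style confidence sequences for heavy-tailed mean estimation. Stoch. Proc. Appl., 2023.

---

Throughout the appendices we rescale so that $\sigma=1$.

## A Concentration over All Windows

Call a random variable $E\ge0$ *light* if $\mathbb P(E>x)\le e^{-x}$ for all $x\ge0$. If $E_1,\dots,E_K$ are independent and light, then $2\sum_iE_i$ is stochastically dominated by $\chi^2_{2K}$. The bound $\mathbb P(\chi_m^2\ge m+2\sqrt{mx}+2x)\le e^{-x}$ of Laurent and Massart (2000) gives, for $y\ge0$,

$$\mathbb P\Big(\big(2\textstyle\sum_iE_i\big)^{1/2}>\sqrt{2K}+y\Big)\le e^{-y^2/2}.\tag{5}$$

**Lemma A.1.** *Fix an arm $i$ and an interval $I$ of pull numbers. For $m$ in a countable set and $k\in I$, let $\xi_k^m$ be a function of $\epsilon_i(k)$ with $\mathbb Ee^{\xi_k^m}\le1$ and $\mathbb E\xi_k^m\ge-c_m$. Let $\pi_m>0$ satisfy $\sum_m\pi_m\le1$. There is a light $E$, depending only on $(\epsilon_i(k))_{k\in I}$, such that*

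$$\sum_{k\in W}\xi_k^m\le E+\ln(4/\pi_m)+2\sqrt{c_mn}$$

*for all $m$ and all intervals $W\subseteq I$, where $n=\max W$.*

*Proof.* We may assume that $I$ starts at $1$, since this only decreases $n$. Fix $m$ and drop it from the notation. Let $V_0=0$ and $V_n=(V_{n-1}+\xi_n)_+$. Then $V_n$ bounds every window sum ending at $n$.

The function $f(x)=e^x-x$ is minimized at $0$, so $f(V_n)\le f(V_{n-1}+\xi_n)$. Hence the conditional mean of $f(V_n)$ is at most $f(V_{n-1})+c$. Since

$$\frac{c}{(1+cn)^2}\le\frac1{1+c(n-1)}-\frac1{1+cn},$$

the process $f(V_n)/(1+cn)^2+1/(1+cn)$ is a non-negative supermartingale starting at $2$. Ville's inequality, $f(x)\ge e^x/2$ and $\ln(1+u)\le\sqrt u$ give

$$\mathbb P(\exists n:V_n>x+2\sqrt{cn})\le4e^{-x}.$$

Take $E=\sup_{m,n}\big(V_n^m-\ln(4/\pi_m)-2\sqrt{c_mn}\big)_+$ and apply a union bound over $m$. ∎

## B From Estimates to Regret

Both choices of radii are non-decreasing and satisfy $\rho_T^2-\rho_t^2\le\ln(T/t)$ for $t\le T$. Writing $\ell_t=\ln(16T/t)$, we get

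$$c_K(\rho_T-\rho_t)\le\sqrt{2\ell_t}.\tag{6}$$

For a window $W$ of arm $i$, let $G(W)=\sum_{k\in W}(\mu_i(\min W)-\mu_i(k))$. Recall that $\alpha_T^2=\rho_T^2+2\ln(KT^2)$. We use the following two inequalities:

$$\hat\mu_i(t,w)\ge\mu_i(n)-s\sqrt{2(E+\ell_t)/w}-\tfrac s2\sqrt{K/T},\tag{P1}$$

$$w\hat\mu_i(t,w)\le\sum_{k\in W}\mu_i(k)+s\sqrt{2wE}+sw\sqrt{K/t}+g\big(\sqrt n+\sqrt{T/K}\big)+\gamma G(W)+\Lambda(E+\alpha_T^2).\tag{P2}$$

**Definition B.1.** An estimator is *admissible*, with constants $g,\Lambda\ge0$ and $\gamma\in[0,1)$, if there is a random set $\mathcal X$ of exceptional rounds with the following properties.

- For every $t$, $\mathbb P(t\in\mathcal X)\le e^{-\rho_t^2/2}/t^2$.
- For each $T$, arm $i$ and interval $I$, there is a light $E$, depending only on $(\epsilon_i(k))_{k\in I}$, such that (P1) and (P2) hold for all windows $W\subseteq I$ at all rounds $t\le T$ outside $\mathcal X$.

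### B.1 A Pathwise Bound

Let $\mathcal U=\{j:N_j<N_j^*\}$ and $\mathcal O=\{i:N_i>N_i^*\}$. An *overpull* is a pull of an arm $i$ whose number exceeds $N_i^*$.

**Lemma B.2.** *Let $E_1,\dots,E_K\ge0$. Suppose that at all rounds $t\le T$ outside $\mathcal X$:*

- *(P1) holds with $E=E_j$ for every window of every $j\in\mathcal U$;*
- *(P2) holds with $E=E_i$ for every window consisting of overpulls of an arm $i\in\mathcal O$.*

*For any $a,b\ge0$ with $a^2+b^2=\rho_T^2$, put*

$$\Phi=\Big(2\sum_{i\in\mathcal O}E_i\Big)^{1/2},\qquad y_j=(\sqrt{2E_j}-a)_+,\qquad Y=\sum_{j\in\mathcal U}\frac{N_j^*}{T}y_j^4.$$

*Then*

$$\begin{aligned}(1-\gamma)R_T\le{}&s\Big[\rho_T\sqrt{(K-1)T}+(\Phi-b)_+\sqrt T+\big(17+\tfrac14\sqrt Y\big)\sqrt{KT}\Big]\\&+2g\sqrt{KT}+\Lambda\sum_{i\in\mathcal O}(E_i+\alpha_T^2)+(K-1+|\mathcal X|)L.\end{aligned}$$

*Proof.* Write $\rho=\rho_T$. If $\mathcal U$ is empty, then $R_T=0$. Otherwise $|\mathcal O|\le K-1$.

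***Step 1:*** *reduce to one window per arm.*

Let $H_0=\sum_{j\in\mathcal U}(N_j^*-N_j)$, which is also the number of overpulls. Set $\omega_j=(N_j^*-N_j)/H_0$ and $\bar\mu=\sum_{j\in\mathcal U}\omega_j\mu_j(N_j+1)$. By monotonicity, the missed pulls have total mean at most $H_0\bar\mu$.

For $i\in\mathcal O$, let $t_i\le T$ be the last round outside $\mathcal X$ in which $i$ is overpulled. Let $W_i$ be the set of its earlier overpulls, and let $h_i=|W_i|$. Sums over $i$ below run over the arms for which $t_i$ exists and $h_i\ge1$. At most $K-1+|\mathcal X|$ overpulls lie outside these windows, so

$$R_T\le\sum_i\sum_{k\in W_i}(\bar\mu-\mu_i(k))+(K-1+|\mathcal X|)L.\tag{7}$$

We may assume that $H=\sum_ih_i\ge1$. These $H$ pulls occur in distinct rounds, each before the corresponding $t_i$. Therefore

$$\sum_ih_i\sqrt{K/t_i}\le2\sqrt{KH},\qquad\sum_ih_i\ell_{t_i}\sqrt{K/t_i}\le\int_0^T\ell_t\sqrt{K/t}\,dt\le10\sqrt{KT}.\tag{8}$$

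***Step 2:*** *bound the indices from above.*

Use the window $W_i$ in the minimum defining $U_i(t_i)$, and apply (P2). Overpulls have mean at most $\lambda^*$, so $\sum_iG(W_i)\le R_T$ by (1). Cauchy–Schwarz and (8) give

$$\begin{aligned}\sum_i\sum_{k\in W_i}(U_i(t_i)-\mu_i(k))\le{}&s\big[\Phi\sqrt H+c_K\rho\sqrt{(K-1)H}+6\sqrt{KT}\big]\\&+2g\sqrt{KT}+\gamma R_T+\Lambda\sum_{i\in\mathcal O}(E_i+\alpha_T^2).\end{aligned}\tag{9}$$

***Step 3:*** *bound the indices from below.*

Let $j\in\mathcal U$ and $t=t_i$. Then $U_j(t)\le U_i(t)<\infty$. The window attaining $U_j(t)$ has length $w\le N_j\le T-H$. By (P1) and (6),

$$\begin{aligned}\frac{\mu_j(N_j+1)-U_i(t)}s&\le\frac{a-c_K\rho}{\sqrt w}+\frac{y_j+2\sqrt{2\ell_t}}{\sqrt w}-\frac{4\sqrt{t/K}}w+\frac12\sqrt{K/T}\\&\le\frac{a-c_K\rho}{\sqrt{T-H}}+\Big(\frac{y_j^2}8+\ell_t\Big)\sqrt{K/t}+\frac12\sqrt{K/T}.\end{aligned}$$

The second line uses $a\le c_K\rho$ and maximizes the two middle terms over $1/\sqrt w$.

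Multiply by $h_i\omega_j$ and sum over $i$ and $j$. Since $H\omega_j\le N_j^*$, Jensen's inequality gives $\sqrt H\sum_j\omega_jy_j^2\le\sqrt{TY}$. Together with (8), this yields

$$\sum_ih_i(\bar\mu-U_i(t_i))\le s\Big[\frac{(a-c_K\rho)H}{\sqrt{T-H}}+\big(11+\tfrac14\sqrt Y\big)\sqrt{KT}\Big].\tag{10}$$

***Step 4:*** *combine the leading terms.*

Insert (9) and (10) into (7), and use $\Phi\sqrt H\le b\sqrt H+(\Phi-b)_+\sqrt T$. With $z=\sqrt{H/(T-H)}$ and $z_0=\sqrt{K-1}$, it remains to bound

$$M=(b+az)\sqrt H+c_K\rho\sqrt H\,(z_0-z).$$

By Cauchy–Schwarz, $(b+az)\sqrt H\le\rho\sqrt{H(1+z^2)}=\rho z\sqrt T$. Hence

$$M\le\rho z_0\sqrt T+\rho(z_0-z)(c_K\sqrt H-\sqrt T).$$

Both factors in the last product vanish at $H=(K-1)T/K$. The first decreases in $H$ and the second increases, so the product is non-positive. ∎

### B.2 Probabilistic Consequences

**Lemma B.3.** *Suppose the estimator is admissible.*

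*(i) With the radii of Theorem 3.1,*

$$\begin{aligned}(1-\gamma)\mathcal R_\delta(T)\le{}&s\sqrt{2(K-1)T\ln(1/\delta)}+(22s+2g)\sqrt{KT}\\&+\Lambda K\big(\ln(e/\delta)+\alpha_T^2\big)+\big(K-1+\mathbb E|\mathcal X|/\delta\big)L.\end{aligned}$$

*(ii) With the radii of Theorem 3.3, almost surely,*

$$(1-\gamma)R_T\le s\sqrt{2(K-1)T\ln\ln T}+O(\sqrt T).$$

*Proof of (i).* Let $E_i^-$ and $E_i^+$ be the light variables for the intervals $[1,N_i^*]$ and $(N_i^*,T]$. These $2K$ variables are independent. Apply Lemma B.2 with $E_j^-$ on $\mathcal U$, with $E_i^+$ on $\mathcal O$, and with

$$B=\Big(\big(2\textstyle\sum_{i=1}^KE_i^+\big)^{1/2}-\sqrt{2K}\Big)_+,\qquad b=\min\{B,\rho\},\qquad a=\sqrt{\rho^2-b^2}.$$

Since $\rho\ge1$, we have $1+\rho^2/2\le e^{\rho-1/2}$, and so $(1+\rho^2/2)e^{-\rho^2/2}\le\delta$. Integrating (5) gives

$$\mathbb E(B-\rho)_+\le\delta,\qquad\mathbb Ee^{-a^2/2}=e^{-\rho^2/2}\,\mathbb Ee^{b^2/2}\le e^{-\rho^2/2}(1+\rho^2/2)\le\delta.$$

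Each $E_j^-$ is independent of $a$. Therefore

$$\mathbb E\Big(\sqrt{2E_j^-}-a\Big)_+^4\le\mathbb Ee^{-a^2/2}\int_0^\infty4y^3e^{-y^2/2}\,dy\le8\delta.$$

The weights $N_j^*/T$ are deterministic and sum to one, so $\mathbb EY\le8\delta$.

In Lemma B.2, substitute

$$(\Phi-b)_+\le\sqrt{2K}+(B-\rho)_+,\qquad\tfrac14\sqrt Y\le\tfrac12+\tfrac Y{32},\qquad E_i^+\le\ln\tfrac1\delta+\big(E_i^+-\ln\tfrac1\delta\big)_+.$$

The last positive part has mean at most $\delta$. This bounds $R_T$ by $x+Z$, with $x$ deterministic and $Z\ge0$, so $\mathcal R_\delta(T)\le x+\mathbb EZ/\delta$. The coefficient of $s\sqrt{KT}$ is at most $1+\sqrt2+1+17+\frac12+\frac14<22$.

*Proof of (ii).* Let $E_i^{(k)}$ be the light variable for horizon $2^k$ and interval $[1,2^k]$. Let $T\in(2^{k-1},2^k]$. Replacing $2^k$ by $T$ decreases $\ell_t$ and $\alpha_T^2$ by at most $4$. Thus (P1) and (P2) hold at horizon $T$ with $E_i=E_i^{(k)}+4$ and with $2g$ in place of $g$.

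Apply (5) with $y=\sqrt{2(\ln k+2\ln\ln k)}$. The failure probabilities are summable in $k$, and $y-\rho_T\to0$ uniformly over the block. By Borel–Cantelli, almost surely for all large $T$,

$$\big(2\textstyle\sum_iE_i\big)^{1/2}\le\rho_T+5\sqrt K.$$

Suppose $R_T>0$, and let $A=(2\sum_{j\in\mathcal U}E_j)^{1/2}$. The sets $\mathcal U$ and $\mathcal O$ are disjoint, so the vector $(A,\Phi)$ has length at most $\rho_T+5\sqrt K$. Choose $(a,b)$ of length $\rho_T$ in the same direction. Then $\Phi-b\le5\sqrt K$ and $Y\le(5\sqrt K)^4$.

Finally, $\mathcal X$ is almost surely finite, and the term involving $\Lambda$ is $O(\ln T)$. Lemma B.2 gives the claim. ∎

## C Sub-Gaussian Case

### C.1 Proof of Theorems 3.1 and 3.3(i)

By Lemma B.3, it suffices to show that (2) is admissible with $g=4$, $\gamma=\Lambda=0$ and $\mathcal X=\emptyset$.

Apply Lemma A.1 to $\pm\eta\epsilon_i(k)-\eta^2/2$, for $\eta=m\sqrt{K/T}$ and $m\ge1$, with weights $1/(4m^2)$. For $S=\sum_{k\in W}\epsilon_i(k)$, it gives

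$$|S|\le\frac{E+\ln(16m^2)}\eta+\frac{w\eta}2+\sqrt{2n}.$$

For any $x\ge0$, the smallest grid point $\eta\ge\sqrt{2x/w}$ satisfies

$$\frac x\eta+\frac{w\eta}2\le\sqrt{2wx}+\frac w2\sqrt{K/T}.$$

For (P1), use $\ln(16m^2)=\ell_t+2\ln(\eta\sqrt{t/K})\le\ell_t+\eta\sqrt{t/K}$. We obtain

$$-S\le\sqrt{2w(E+\ell_t)}+\tfrac w2\sqrt{K/T}+\sqrt{2n}+\sqrt{t/K}.$$

All means in $W$ are at least $\mu_i(n)$, so (P1) follows.

For (P2), use $\ln(16m^2)\le3m$. We obtain

$$S\le\sqrt{2wE}+\tfrac w2\sqrt{K/T}+\sqrt{2n}+3\sqrt{T/K}.$$

Adding the correction terms in (2) gives (P2) with $g=4$. ∎

### C.2 Proof of Proposition 3.2

***Step 1:*** *define the instances.*

Under $\mathbb P_0$, all arms have mean $\mu_0=4r/(KT)$. Let $u$ range over $1/\rho_0$ and the values $-m/\rho_0$, for integers $0\le m\le\rho_0$. Put

$$\Delta=\frac r{T-(1+u)T/K}\le\frac{4r}T.$$

Under $\mathbb P_{i,u}$, arm $i$ has mean $\mu_0+(1-1/K)\Delta$, and the other arms have mean $\mu_0-\Delta/K$. These instances form the family.

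Suppose a policy has $\mathbb P_{i,u}(R_T\ge r)\le\delta$ for all $i$ and $u$. Choose $i$ with $\mathbb E_0N_i\le T/K$, and let $X=KN_i/T-1$. Then $X\ge-1$ and $\mathbb E_0X\le0$. Under $\mathbb P_{i,u}$, the event $\{X\le u\}$ implies $R_T\ge r$, so its probability is at most $\delta$.

***Step 2:*** *change measure.*

Write $\ln(d\mathbb P_0/d\mathbb P_{i,u})=Z+V/2$, where

$$V=\frac{\Delta^2}{K^2}\big((K-1)^2N_i+T-N_i\big)$$

is the sum of the squared mean shifts along the trajectory. The noise is Gaussian, so $\mathbb E_0e^{\lambda Z-\lambda^2V/2}=1$ for every $\lambda$.

The quantity $V$ is non-decreasing in $N_i$. With $\tau=1/(K-1)$, on $\{X\le u\}$ we have

$$\sqrt V\le(\rho_0-4)\frac{\sqrt{1+(1-\tau)u}}{1-\tau u}\le(\rho_0-4)\Big(1+\frac{(1+\tau)u}{2(1-\tau u)}\Big).$$

The last factor is at most $1+2u$ for $u=1/\rho_0$, and at most $1+u/2$ for $u\le0$. Hence $\sqrt V\le v$, where $v=\rho_0-2$ if $u=1/\rho_0$, and $v=\rho_0-2-m/2$ if $u=-m/\rho_0$. In all cases $0<v<\rho_0$.

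Split according to whether $Z\le v(\rho_0-v)$. Change measure on the first part, and use the exponential identity with $\lambda=(\rho_0-v)/v$ on the second. This gives

$$\mathbb P_0(X\le u)\le\delta e^{v\rho_0-v^2/2}+e^{-(\rho_0-v)^2/2}=2e^{-(\rho_0-v)^2/2}.$$

***Step 3:*** *reach a contradiction.*

Pointwise,

$$\rho_0X\ge\mathbf 1\{X>1/\rho_0\}-\sum_{m=0}^{\lfloor\rho_0\rfloor}\mathbf 1\{X\le-m/\rho_0\}.$$

Thus $\rho_0\mathbb E_0X\ge1-2e^{-2}-\sum_{m\ge0}2e^{-2-m}>0$, which contradicts $\mathbb E_0X\le0$. ∎

### C.3 Proof of Theorem 3.3(ii)

***Step 1:*** *draw a random rotting instance.*

Let $T_k=k!$ and $T_k'=T_k-KT_{k-1}$. Call the pull numbers in $(T_{k-1},T_k]$ *zone $k$*. For large $k$, let $\mathcal V_k$ and $r_k$ be the family and the threshold of Proposition 3.2, at horizon $T_k'$ and $\delta=1/k$.

The numbers $\Delta_k=4r_k/T_k'$ are summable. Choose $k_0>\max\{K,e^8\}$ with $\sum_{k\ge k_0}\Delta_k\le L$.

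Independently for each $k\ge k_0$, draw a mean vector $\nu^k$ uniformly from $\mathcal V_k$. Set $\mu_i(n)=L$ for $n\le T_{k_0-1}$, and

$$\mu_i(n)=\nu_i^k+\sum_{m>k}\Delta_m\quad\text{for }n\text{ in zone }k.$$

Since $\nu_i^k\in[0,\Delta_k]$, Assumption 2.1 holds.

***Step 2:*** *each zone causes large regret with some probability.*

Let $\mathcal F_k$ be generated by the policy's internal randomness and by all means and noise variables with pull number at most $T_k$. Then $R_{T_k}$ is $\mathcal F_k$-measurable.

In the first $T_k$ rounds, the policy makes no pull beyond zone $k$ and at most $KT_{k-1}$ pulls before it. It therefore makes at least $T_k'$ pulls in zone $k$. Conditionally on $\mathcal F_{k-1}$, the first $T_k'$ of these define a policy for the stationary instance $\nu^k$, up to a known shift of all rewards.

At horizon $T_k$, the threshold $\lambda^*$ is the largest mean in zone $k$. Indeed, at most $KT_{k-1}<T_k$ means exceed this value, and at least $T_k$ means are no smaller. By (1), $R_{T_k}$ is at least the regret of the induced stationary policy. Proposition 3.2 gives

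$$\mathbb P(R_{T_k}\ge r_k\mid\mathcal F_{k-1})\ge\frac1{kK(\sqrt{2\ln k}+2)}.$$

***Step 3:*** *fix the instance.*

These lower bounds have a divergent sum. By Lévy's conditional Borel–Cantelli lemma, almost surely $R_{T_k}\ge r_k$ for infinitely many $k$. By Fubini's theorem, the same holds almost surely for some fixed realization of $(\nu^k)$.

Since $T_k'/T_k\to1$ and $\ln\ln T_k\sim\ln k$, we have $r_k\sim\sqrt{2(K-1)T_k\ln\ln T_k}$. ∎

## D Finite-Variance Case

### D.1 Proof of Theorem 4.1

We show that (4) is admissible with

$$g=\frac3\kappa,\qquad\gamma=\frac{2\kappa}{1-\kappa},\qquad\Lambda=\frac3{\kappa\bar\eta}=\frac{192L}{\kappa^3}.$$

The theorem then follows from Lemma B.3. Indeed, $s/(1-\gamma)=(1+\kappa)^3/(1-3\kappa)\le1+8\kappa$, and in part (i) we have $\mathbb E|\mathcal X|\le2\delta$.

For a pair $(\eta,\theta)\in\mathcal P_T$, write $\psi=\psi_{\eta,\theta}$ and $q=(\eta+2\theta)/6$. Define

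$$Q_+(x)=1+\theta x+\theta qx^2,\qquad\tilde Q(x)=Q_+(x)+\kappa\theta qx^2,\qquad\chi(x)=\ln\tilde Q(x)-(1+\kappa)\theta q.$$

The quadratics $Q_-$, $Q_+$ and $\tilde Q$ are all at least $1/4$.

***Step 1:*** *a pointwise inequality.*

We have $2(p+q)=\eta+\theta$, $2p-q=\eta/2$ and $2q-p=\theta/2$. These identities give

$$\frac d{dx}\Big(\frac{\ln Q_-(x)}\eta+\frac{\ln Q_+(x)}\theta\Big)=\frac{2pq(\eta+\theta)x^3}{Q_-(x)Q_+(x)}.$$

The function in parentheses is therefore minimized at $0$, where it vanishes. So

$$\frac{\ln Q_-(x)}\eta+\frac{\ln Q_+(x)}\theta\ge0.\tag{11}$$

Since $Q_+$ increases on $[0,\infty)$, it follows that for all $x$,

$$\psi(x)/\eta+p\ge-\ln Q_+(x)/\theta.\tag{12}$$

Now let $|d|\le L$, $z=\kappa|d|-d$ and $\zeta=q|d|$. Then $\zeta\le\kappa^2/64$ and $\theta|z|\le6\zeta$. For every real $y$,

$$\begin{aligned}\frac{(1+\theta z)\tilde Q(y)-Q_+(y-d)}\theta&=\kappa|d|-qd^2+(\theta z+2qd)y+q\big(\kappa+(1+\kappa)\theta z\big)y^2\\&\ge\tfrac\kappa2(|d|+qy^2)-8\zeta|y|\\&\ge(\kappa\sqrt\zeta-8\zeta)|y|\ge0.\end{aligned}$$

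Hence $\ln Q_+(y-d)\le\ln\tilde Q(y)+\theta z$. Combining this with (12),

$$d-\kappa|d|\le\frac{\psi(y-d)}\eta+\frac{\chi(y)}\theta+(1+\kappa)\frac{\eta+\theta}2.\tag{13}$$

***Step 2:*** *concentration.*

For centered $\epsilon$ with variance at most $1$,

$$\mathbb Ee^{\psi(\epsilon)}\le e^{-\eta p}\,\mathbb EQ_-(\epsilon)\le e^{-\eta p}(1+\eta p)\le1.$$

In the same way, $\mathbb Ee^{\chi(\epsilon)}\le1$. From (11), (12) and $\ln u\le u-1$, we also get

$$\mathbb E\psi(\epsilon)\ge-\eta(\eta+\theta)\ge-\frac{\eta^2}{4\kappa^2},\qquad\mathbb E\chi(\epsilon)\ge-\theta(\eta+\theta)\ge-\frac{\theta^2}{4\kappa^2}.$$

Give $\psi$ the weight $\kappa^3/(2\eta D_T)$, and give $\chi$ the weight $\kappa^3/(2\theta D_T)$. The weights sum to at most one, because $\mathcal P_T$ is symmetric and, for $\kappa\le1/20$,

$$\sum_{(\eta,\theta)\in\mathcal P_T}\frac1{\eta D_T}\le\frac{1+\kappa}\kappa\Big(1+\frac{2\ln(2/\kappa)}{\ln(1+\kappa)}\Big)\le\kappa^{-3}.$$

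Note that $\mathcal P_t\subseteq\mathcal P_T$ and $D_T/D_t\le\sqrt{T/t}$. Also, $\ln(8\kappa^{-3}x)\le x/\kappa$ for $x\ge1$. Lemma A.1 thus gives a light $E$ such that, for $t\le T$, $(\eta,\theta)\in\mathcal P_t$ and $W\subseteq I$,

$$\sum_{k\in W}\psi(\epsilon_i(k))\le E+\tfrac12\ln\tfrac Tt+\tfrac\eta\kappa(\sqrt n+D_t),\qquad\sum_{k\in W}\chi(\epsilon_i(k))\le E+\tfrac\theta\kappa(\sqrt n+D_T).\tag{14}$$

***Step 3:*** *verify (P1).*

For $k\in W$ we have $r_i(k)-\mu_i(n)\ge\epsilon_i(k)$, and $\psi$ is non-increasing. By (14), inequality (3) holds at $v=\mu_i(n)$ whenever $\alpha^2\ge2E+\ln(T/t)$.

Let $\mathcal X$ be the set of rounds $t$ at which $(\mu_i(n),\alpha_t)$ is implausible for some arm and window. The previous observation, applied with $T=t$ and $I=[1,t]$, gives

$$\mathbb P(t\in\mathcal X)\le Ke^{-\alpha_t^2/2}=e^{-\rho_t^2/2}/t^2.$$

At a round outside $\mathcal X$, the pair $\big(\mu_i(n),\min\{\alpha_t,\sqrt{2(E+\ell_t)}\}\big)$ is plausible. This proves (P1).

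***Step 4:*** *verify (P2).*

The right side of (P2) is at least $\sum_{k\in W}\mu_i(k)\ge0$. It therefore suffices to consider a plausible $(v,\alpha)$ with $S=\sum_{k\in W}d_k\ge0$, where $d_k=v-\mu_i(k)$.

We have $-d_k\le\mu_i(\min W)-v=(G(W)-S)/w\le G(W)/w$. Hence $\sum_k|d_k|\le S+2G(W)$.

Let $\varphi=\sqrt{2E}$. Sum (13) over $W$, with $y=\epsilon_i(k)$ and $d=d_k$, and apply (3) and (14). For every pair in $\mathcal P_t$,

$$(1-\kappa)S\le2\kappa G(W)+\frac2\kappa(\sqrt n+D_T)+\Big[\frac{\alpha^2}{2\eta}+\frac{\varphi^2}{2\theta}+(1+\kappa)w\frac{\eta+\theta}2\Big].\tag{15}$$

Choose $\eta$ and $\theta$ by rounding

$$\min\Big\{\bar\eta,\ \frac{\alpha+\kappa\varphi}{\sqrt w}+\frac1{D_t}\Big\}\qquad\text{and}\qquad\min\Big\{\bar\eta,\ \frac{\varphi+\kappa\alpha}{\sqrt w}+\frac1{D_t}\Big\}$$

up to powers of $1+\kappa$. Before rounding, both numbers lie in $[1/D_t,\bar\eta]$ and their ratio lies in $[\kappa,1/\kappa]$. So $(\eta,\theta)\in\mathcal P_t$.

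We have $\alpha^2/\eta\le\alpha\sqrt w+\alpha^2/\bar\eta$, and likewise for $\varphi$ and $\theta$. The bracket in (15) is therefore at most

$$(1+\kappa)^3\big[(\alpha+\varphi)\sqrt w+w\sqrt{K/t}\big]+\frac{E+\alpha_T^2/2}{\bar\eta}.$$

Divide (15) by $1-\kappa$, expand $D_T$, and use $\alpha_T\ge1$. We obtain

$$S-s\alpha\sqrt w\le s\sqrt{2wE}+sw\sqrt{K/t}+g\big(\sqrt n+\sqrt{T/K}\big)+\gamma G(W)+\Lambda(E+\alpha_T^2).$$

The left side equals $w(v-s\alpha/\sqrt w)-\sum_{k\in W}\mu_i(k)$. Taking the supremum over plausible pairs proves (P2). ∎
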